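\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}

\title[Minimizer Sets over Infinite Distributive Lattices]
{Minimizer Sets of Modular Functions\\ over Infinite Distributive Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Alkan and Yildiz showed that, in a finite distributive lattice, the minimizer sets of modular functions are the decomposition-closed sublattices. We prove the same statement for every countable distributive lattice and for every sublattice of $\R^n$. When the lattice and the sublattice are both closed in $\R^n$, the function can be taken to be a sum of continuous functions of one coordinate each. We also characterize the minimizer sets of continuous modular functions on compact distributive topological lattices of finite breadth. The proofs separate a point from the sublattice by a pair of two-valued homomorphisms, and then average such pairs. In infinite dimension the real-valued statement fails, even for closed sublattices of $\{0,1\}^{\N}$. If values in totally ordered abelian groups are allowed, it holds for a lattice if and only if that lattice is distributive.
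\end{abstract}

\maketitle

\section{Introduction}

Which subsets of a lattice can be singled out by minimizing a modular function? For finite distributive lattices, Alkan and Yildiz \cite{AY} proved that they are the decomposition-closed sublattices, that is, the sublattices that contain two elements whenever they contain their meet and their join. Many lattices in optimization and economics are infinite, however. A standard feasible set is a closed sublattice of $\R^n$, and a standard modular objective is a sum of continuous functions of the coordinates \cite{Topkis1998}.

The finite argument does not carry over to this setting. It works on the steps of a maximal chain of the sublattice, and it uses the fact that a modular function is determined by its values on such a chain. In $\R^2$ a maximal chain may have no steps, and a nonzero continuous modular function may vanish along it. We work instead with \emph{links}: comparable pairs of homomorphisms into $\{0,1\}$ that agree on the sublattice.

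We show that the characterization holds for all countable distributive lattices and for all sublattices of $\R^n$, with no regularity assumption. For closed subsets of $\R^n$ it holds with continuous, additively separable functions. For arbitrary distributive lattices it holds with values in a totally ordered abelian group. Real values do not suffice in general, and we give a counterexample in which both lattices are closed in $\{0,1\}^{\N}$.

\section{Setup}

Lattices, sublattices and minimizer sets are understood to be nonempty, and finite sets count as countable. Let $S$ be a lattice and $G$ a totally ordered abelian group. We call $F:S\to G$ \emph{modular} if
\begin{equation}\label{eq:mod}
F(x)+F(y)=F(x\wedge y)+F(x\vee y)\qquad\text{for all }x,y\in S.
\end{equation}
If $F$ attains a least value, the set on which it does so is its \emph{minimizer set}. We take $G=\R$ unless we say otherwise.

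\begin{definition}[\cite{AY}]
A sublattice $Q$ of $S$ is \emph{decomposition closed} if, for all $x,y\in S$,
\[
x\wedge y\in Q\ \text{ and }\ x\vee y\in Q\quad\Longrightarrow\quad x,y\in Q.
\]
\end{definition}

The necessity of this condition is \cite[Proposition~1]{AY}, whose proof applies to any $S$ and $G$.

\begin{proposition}\label{prop:nec}
The minimizer set of a modular function $F:S\to G$ is a decomposition-closed sublattice.
\end{proposition}

\begin{proof}
Subtract the least value from $F$. All four terms in \eqref{eq:mod} are then nonnegative, so the two on the left vanish if and only if the two on the right do.
\end{proof}

We prove three converses, each of which contains the theorem of \cite{AY}. In a product we write $x_i$ or $\pi_i(x)$ for the $i$th coordinate of $x$. Every function on a chain is modular, so every sum of functions of single coordinates is modular on a product of chains.

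\begin{theorem}\label{thm:real}
Let $S$ be a sublattice of $C\times\R^n$, where $C$ is a countable distributive lattice and $n\ge0$. Every decomposition-closed sublattice of $S$ is the minimizer set of a bounded modular function
\[
F(x)=\varphi_0(x_0)+\varphi_1(x_1)+\dots+\varphi_n(x_n),
\]
where $\varphi_0$ is modular on $\pi_0(S)\subseteq C$ and $\varphi_1,\dots,\varphi_n:\R\to\R$.
\end{theorem}

Taking $n=0$ gives all countable distributive lattices, and taking $C$ to be a point gives all sublattices of $\R^n$. For the next theorem, a \emph{compact chain} is a chain that is compact in its order topology.

\begin{theorem}\label{thm:cont}
Let $S$ be a closed sublattice of $C_1\times\dots\times C_n$, where either every $C_i$ is $\R$ or every $C_i$ is a compact chain. For nonempty $Q\subseteq S$ the following are equivalent.
\begin{enumerate}
\item[(a)] $Q$ is a decomposition-closed sublattice and a closed $G_\delta$ subset of $S$.
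\item[(b)] $Q$ is the minimizer set of a continuous modular function on $S$.
\item[(c)] $Q$ is the minimizer set on $S$ of $\varphi_1(x_1)+\dots+\varphi_n(x_n)$, for some bounded continuous functions $\varphi_i:C_i\to\R$.
\end{enumerate}
\end{theorem}

In $\R^n$ every closed set is a $G_\delta$, so (a) asks only for a closed, decomposition-closed sublattice.

\begin{remark}
A lattice has \emph{finite breadth} if, for some $n$, every finite meet equals the meet of at most $n$ of its terms. A compact Hausdorff distributive topological lattice of finite breadth embeds, algebraically and topologically, in a finite product of compact chains \cite{BakerStralka}. Hence (a) and (b) are equivalent in every such lattice.
\end{remark}

\begin{theorem}\label{thm:all}
A lattice $S$ is distributive if and only if each of its decomposition-closed sublattices is the minimizer set of a modular function with values in some totally ordered abelian group.
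\end{theorem}

The group in Theorem~\ref{thm:all} cannot always be $\R$, and Theorems~\ref{thm:real} and~\ref{thm:cont} both fail for countably many coordinates. This follows from our last result, proved in Appendix~\ref{app:cantor}.

\begin{theorem}\label{thm:counter}
There are closed sublattices $Q\subseteq S$ of $\{0,1\}^{\N}$ such that $Q$ is a chain, $Q$ is decomposition closed in $S$, and no real-valued modular function on $S$, continuous or not, has minimizer set $Q$.
\end{theorem}

The example in Appendix~\ref{app:example} shows that $\R$ cannot be replaced by an arbitrary chain in Theorem~\ref{thm:real}, and that continuity cannot be improved to Lipschitz continuity in Theorem~\ref{thm:cont}.

\section{Links and Overview of Proof}

From here through Section~\ref{sec:local}, $S$ is distributive and $Q$ is a decomposition-closed sublattice of $S$. A \emph{character} of $S$ is a lattice homomorphism $S\to\{0,1\}$, possibly constant. Characters are modular.

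\begin{definition}
A \emph{link} is a pair $(f,g)$ of characters with $f\le g$ on $S$ and $f=g$ on $Q$. It \emph{separates} $s\in S$ if $f(s)=0$ and $g(s)=1$.
\end{definition}

For a link, $g-f$ is a nonnegative modular function that vanishes on $Q$.

As in \cite{AY}, a \emph{$Q$-interval} is an interval $[a,b]$ of $S$ with $a\le b$ in $Q$, and it is \emph{$Q$-prime} if $Q\cap[a,b]=\{a,b\}$. The truncation of $s\in S$ to a $Q$-interval is
\[
s[a,b]:=(s\vee a)\wedge b.
\]
We call $[a,b]$ \emph{defective} for $s$ if $s[a,b]\notin Q$. A link is \emph{located in} $[a,b]$ if $f(a)=g(a)=0$ and $f(b)=g(b)=1$. In that case
\begin{equation}\label{eq:trunc}
f(x)=f(x[a,b]),\qquad g(x)=g(x[a,b])\qquad\text{for all }x\in S.
\end{equation}

\medskip
\noindent\textit{Overview of the Proof.}
When a defective interval is cut at an element of $Q$, at least one part is defective (Lemma~\ref{lem:split}). Together with a compactness argument, this shows that every element outside $Q$ is separated by a link (Lemma~\ref{lem:link}), which is enough for Theorem~\ref{thm:all}. In a finite product each character depends on one coordinate (Lemma~\ref{lem:factor}). For Theorem~\ref{thm:real} we deduce that countably many links separate all elements that no single coordinate distinguishes from $Q$ (Lemma~\ref{lem:countable}). For Theorem~\ref{thm:cont} we must remove the jumps of $g-f$. If some $Q$-prime interval is defective, there is room to smooth a single link. Otherwise every defective interval can be cut into two defective parts (Lemma~\ref{lem:branch}), and averaging links over the resulting binary tree gives a continuous function (Lemma~\ref{lem:local}).

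\section{Lemma 1 (Splitting of $Q$-Intervals)}

The following observation is the central step in the proof of \cite[Lemma~4]{AY}.

\begin{lemma}\label{lem:split}
Let $s\in S$ and let $a\le q\le b$ lie in $Q$. If $[a,b]$ is defective for $s$, then so is $[a,q]$ or $[q,b]$.
\end{lemma}

\begin{proof}
By distributivity,
\begin{equation}\label{eq:split}
s[a,b]\wedge q=s[a,q],\qquad s[a,b]\vee q=s[q,b].
\end{equation}
If both of these elements lie in $Q$, then so does $s[a,b]$.
\end{proof}

\section{Lemma 2 (Separation by Links)}

\begin{lemma}\label{lem:link}
Every $s\in S\setminus Q$ is separated by a link. If a $Q$-interval $[a,b]$ is defective for $s$, the link can be chosen to be located in $[a,b]$.
\end{lemma}

\begin{proof}
Suppose first that $S$ is finite. Let $D_x$ be the set of join-irreducible elements below $x$. By Birkhoff's theorem \cite{DaveyPriestley}, $x\mapsto D_x$ is an isomorphism onto the lattice of downsets of the poset of join-irreducibles. In particular, each join-irreducible $r$ gives a character $\chi_r(x)=\one[r\le x]$. Put $q^-=\min Q$ and $q^+=\max Q$. If $s\not\le q^+$, take $r\in D_s\setminus D_{q^+}$ and the link $(0,\chi_r)$. If $q^-\not\le s$, take $r\in D_{q^-}\setminus D_s$ and the link $(\chi_r,1)$.

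In the remaining case $[q^-,q^+]$ is defective for $s$. Let $[c,d]$ be a defective interval that is minimal under inclusion. It is $Q$-prime by Lemma~\ref{lem:split}. Set $t=s[c,d]$. We claim that there are join-irreducibles
\[
r\in D_t\setminus D_c,\qquad r'\in D_d\setminus D_t,\qquad r<r'.
\]
We argue as in \cite[Lemma~1]{AY}. If there were no such pair, $D_c\cup(D_d\setminus D_t)$ would be a downset, say $D_{t'}$. Then $t\wedge t'=c$ and $t\vee t'=d$, which would put $t$ in $Q$. This proves the claim.

Let $f=\chi_{r'}$ and $g=\chi_r$, so that $f\le g$. Both characters are $0$ at $c$ and $1$ at $d$, so their values are unchanged by truncation to $[c,d]$. For $q\in Q$ we have $q[c,d]\in\{c,d\}$, hence $f(q)=g(q)$. Also $f(s)=f(t)=0$ and $g(s)=g(t)=1$. Thus $(f,g)$ is a link separating $s$.

Now let $S$ be arbitrary. Finitely generated distributive lattices are finite. Hence the finite sublattices $T$ that contain $s$ and meet $Q$ form a directed family with union $S$. For each such $T$, the sublattice $Q\cap T$ is decomposition closed in $T$. Let $X_T$ be the set of pairs of maps $S\to\{0,1\}$ whose restrictions to $T$ form a link for $Q\cap T$ that separates $s$. It is closed in the compact space $\{0,1\}^S\times\{0,1\}^S$, and it is nonempty by the finite case. Since $X_{T'}\subseteq X_T$ when $T\subseteq T'$, some pair lies in every $X_T$. This pair is a link separating $s$.

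For the second assertion, take a link $(f,g)$ separating $s[a,b]$. Monotonicity gives $f(a)=0$ and $g(b)=1$. Since $f=g$ on $Q$, the link is located in $[a,b]$, and by \eqref{eq:trunc} it separates $s$.
\end{proof}

\section{Links in Finite Products}

\subsection{Lemma 3 (Dependence on One Coordinate)}

\begin{lemma}\label{lem:factor}
If $S$ is a sublattice of a finite product of lattices, then every character of $S$ has the form $u\circ\pi_i$ for some $i$ and some character $u$ of $\pi_i(S)$. If the $i$th factor is a chain, $u$ extends to the indicator function of an up-set of that chain.
\end{lemma}

This is a special case of J\'onsson's lemma \cite{Jonsson}. Appendix~\ref{app:classical} gives a direct proof. From now on we write $K_i:=\pi_i(Q)$.

\subsection{Lemma 4 (Countably Many Links)}

\begin{lemma}\label{lem:countable}
Let $S$ be as in Theorem~\ref{thm:real}, and let
\[
S_1:=\{s\in S: s_i\in K_i\text{ for }i=1,\dots,n\}.
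\]
There is a countable family of links such that each element of $S_1\setminus Q$ is separated by one of them.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:factor} we can assign to each link $(f,g)$ a type $(i,j)\in\{0,\dots,n\}^2$ such that $g$ depends only on $x_i$ and $f$ only on $x_j$. When $i\ge1$, we also fix an up-set $U\subseteq\R$ with $g(x)=\one[x_i\in U]$. By Lemma~\ref{lem:link}, it suffices to find, for each type, countably many links that separate the same elements of $S_1$ as all links of that type do.

\emph{Case 1: $i=0$ or $j=0$.} Suppose $j=0$. Since $C$ is countable, we may treat each fiber $\{s\in S_1:s_0=c\}$ separately. Only links with $f=0$ on the fiber matter, and such a link separates an element $s$ of the fiber exactly when $g(s)=1$. If $i=0$, then $g$ is constant on the fiber, and at most one link is needed. If $i\ge1$, we use the fact that any family of up-sets of $\R$ has a countable subfamily with the same union. Indeed, it is enough to cover the rationals in the union, and its least element if there is one. The case $i=0$, $j\ge1$ is symmetric, with down-sets in place of up-sets.

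\emph{Case 2: $i,j\ge1$.} Given $s\in S_1$, choose $q,q'\in Q$ with $q_i=s_i$ and $q'_j=s_j$. Every link of type $(i,j)$ satisfies
\[
g(s)=g(q),\qquad f(s)=f(q')=g(q').
\]
So it separates $s$ exactly when $q_i\in U$ and $q'_i\notin U$. Let $\mathcal U$ be the family of nonempty proper up-sets that come from links of this type. It suffices to find a countable $\mathcal U_0\subseteq\mathcal U$ that separates the same pairs of real numbers as $\mathcal U$, and to keep one link for each member of $\mathcal U_0$.

Let $\Theta=\{\inf U:U\in\mathcal U\}$. Only countably many points of $\Theta$ are isolated in $\Theta$ from the left or from the right. Let $\Theta_0$ be a countable dense subset of $\Theta$ containing all of them, and put $\mathcal U_0=\{U\in\mathcal U:\inf U\in\Theta_0\}$. This family is countable, since at most two up-sets share an infimum. Suppose $U\in\mathcal U$ contains $t$ but not $t'$, so that $t'<t$ and $t'\le\inf U\le t$. If $\Theta$ meets the open interval $(t',t)$, then so does $\Theta_0$, and some member of $\mathcal U_0$ contains $t$ but not $t'$. Otherwise $\inf U\in\{t',t\}$ is isolated in $\Theta$ from one side, and $U$ itself lies in $\mathcal U_0$.
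\end{proof}

\section{Local Construction of Continuous Functions}\label{sec:local}

In this section $S$ and $Q$ are closed in a product $C_1\times\dots\times C_n$ of compact chains. We fix $s\in S\setminus Q$, and ``defective'' means defective for $s$. The lattice operations are continuous. Every nonempty closed subset of the product has a maximal and a minimal element, namely its lexicographically greatest and least points.

\subsection{Lemma 5 (Branching)}

\begin{lemma}\label{lem:branch}
Suppose that no $Q$-prime interval is defective. Then every defective interval $[a,b]$ contains some $q\in Q$ such that $[a,q]$ and $[q,b]$ are both defective.
\end{lemma}

\begin{proof}
The set $\{q\in Q\cap[a,b]:s[a,q]\in Q\}$ is closed and contains $a$. Let $m$ be a maximal element of it. The set $\{q\in Q\cap[m,b]:s[q,b]\in Q\}$ is closed and contains $b$. Let $m'$ be a minimal element of it. Neither $[a,m]$ nor $[m',b]$ is defective, so two applications of Lemma~\ref{lem:split} show that $[m,m']$ is defective. It is therefore not $Q$-prime, and there is $q\in Q$ with $m<q<m'$. Now $[a,q]$ is defective by the maximality of $m$, and $[q,b]$ is defective by the minimality of $m'$.
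\end{proof}

\subsection{Lemma 6 (Continuous Separation)}

\begin{lemma}\label{lem:local}
There are indices $i,j$ and continuous functions $\varphi:C_i\to[0,1]$ and $\psi:C_j\to[0,1]$ such that
\[
F_s(x):=\varphi(x_i)-\psi(x_j)
\]
is nonnegative on $S$, vanishes on $Q$, and equals $1$ at $s$.
\end{lemma}

\begin{proof}
Each $K_i$ is compact. If $s_i\notin K_i$ for some $i$, take $\psi=0$ and obtain $\varphi$ from Urysohn's lemma. So assume that $s_i\in K_i$ for all $i$. Being a sublattice, $Q$ contains $q^-=(\min K_i)_i$ and $q^+=(\max K_i)_i$. The interval $[q^-,q^+]$ contains $s$ and is therefore defective.

\medskip
\emph{Case 1: some $Q$-prime interval $[a,b]$ is defective.}
By Lemma~\ref{lem:link} there is a link $(f,g)$ that is located in $[a,b]$ and separates $s$. By Lemma~\ref{lem:factor}, $g$ is a nondecreasing function of some $x_i$, and $f$ is a nondecreasing function of some $x_j$. Then $a_i<b_i$ and $a_j<b_j$. Each $q\in Q$ has $q[a,b]\in\{a,b\}$, and hence
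\begin{equation}\label{eq:gap}
(q_i\le a_i\text{ and }q_j\le a_j)\qquad\text{or}\qquad(q_i\ge b_i\text{ and }q_j\ge b_j).
\end{equation}
From $s_i\in K_i$ and $g(s)>g(a)$ we get $s_i\ge b_i$. From $s_j\in K_j$ and $f(s)<f(b)$ we get $s_j\le a_j$.

No $x\in S$ has $x_i\le a_i$ and $x_j\ge b_j$, since this would give $g(x)=0$ and $f(x)=1$. The closed set
\[
A=\{x_j:x\in S,\ x_i\le a_i\}\cup\{t\in C_j:t\le a_j\}
\]
is thus disjoint from $\{t:t\ge b_j\}$. Choose a continuous $\psi_0:C_j\to[0,1]$ that is $0$ on $A$ and $1$ on $\{t:t\ge b_j\}$, and put $\psi=\max(0,2\psi_0-1)$. The closed set
\[
B=\{x_i:x\in S,\ \psi_0(x_j)\ge\tfrac12\}\cup\{t\in C_i:t\ge b_i\}
\]
is disjoint from $\{t:t\le a_i\}$. Choose a continuous $\varphi:C_i\to[0,1]$ that is $1$ on $B$ and $0$ on $\{t:t\le a_i\}$.

For $x\in S$, the inequality $\psi(x_j)>0$ implies $\varphi(x_i)=1$, so $F_s\ge0$ on $S$. By \eqref{eq:gap}, $F_s$ vanishes on $Q$. Finally $\varphi(s_i)=1$ and $\psi(s_j)=0$.

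\medskip
\emph{Case 2: no $Q$-prime interval is defective.}
We begin by fixing the two coordinates. For a defective interval $I$, let $\tau(I)$ be the set of pairs $(i,j)$ for which some link $(f,g)$ is located in $I$, separates $s$, and has $g$ depending only on $x_i$ and $f$ only on $x_j$. By Lemmas~\ref{lem:link} and~\ref{lem:factor}, $\tau(I)$ is nonempty. Also $\tau(I')\subseteq\tau(I)$ when $I'\subseteq I$. Since there are finitely many pairs, we can choose a defective interval $I_\emptyset$ for which $\tau(I_\emptyset)$ is minimal under inclusion. Fix $(i,j)\in\tau(I_\emptyset)$. Then $(i,j)\in\tau(I)$ for every defective $I\subseteq I_\emptyset$. In particular,
\begin{equation}\label{eq:strict}
a_i<b_i\ \text{ and }\ a_j<b_j\qquad\text{for every defective }[a,b]\subseteq I_\emptyset.
\end{equation}

Next we define a defective interval $I_w=[a^w,b^w]$ for each finite binary word $w$. Given $I_w$, two applications of Lemma~\ref{lem:branch} yield $q\le q'$ in $Q\cap I_w$ such that $[a^w,q]$, $[q,q']$ and $[q',b^w]$ are all defective. Put
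\[
I_{w0}=[a^w,q],\qquad I_{w1}=[q',b^w].
\]
Applying \eqref{eq:strict} to the middle interval gives $q_i<q'_i$ and $q_j<q'_j$. By induction on $k$, the $2^k$ intervals $J_w=[a^w_i,b^w_i]\subseteq C_i$ with $|w|=k$ are pairwise disjoint. The same holds in coordinate $j$.

For each $w$ choose a link $(f_w,g_w)$ that is located in $I_w$, separates $s$, and has the form
\[
g_w(x)=u_w(x_i),\qquad f_w(x)=v_w(x_j),
\]
with $u_w:C_i\to\{0,1\}$ and $v_w:C_j\to\{0,1\}$ nondecreasing. Set
\[
\varphi^{(k)}=2^{-k}\sum_{|w|=k}u_w,\qquad \psi^{(k)}=2^{-k}\sum_{|w|=k}v_w.
\]
If $w'$ equals or extends $w$, then $u_{w'}$ is $0$ below $J_w$ and $1$ above $J_w$, so $u_{w'}=u_w$ outside $J_w$. A point of $C_i$ lies in at most one $J_w$ with $|w|=k$. Hence
\[
|\varphi^{(l)}-\varphi^{(k)}|\le2^{-k}\qquad(l\ge k),
\]
and $\varphi^{(k)}$ converges uniformly to a function $\varphi:C_i\to[0,1]$.

To see that $\varphi$ is continuous, fix $t\in C_i$ and $k$. Each $u_w$ with $t\notin J_w$ is constant near $t$. So $t$ has a neighborhood on which the oscillation of $\varphi^{(k)}$ is at most $2^{-k}$, and on which that of $\varphi$ is therefore at most $3\cdot2^{-k}$. As $k$ is arbitrary, $\varphi$ is continuous at $t$. In the same way $\psi^{(k)}$ converges to a continuous $\psi:C_j\to[0,1]$. On $S$ we have
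\[
F_s=\lim_{k\to\infty}2^{-k}\sum_{|w|=k}(g_w-f_w).
\]
Each $g_w-f_w$ is nonnegative, vanishes on $Q$ and equals $1$ at $s$. The same is then true of $F_s$.
\end{proof}

\section{Global Assembly}

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Let $Q$ be the given sublattice, and enumerate the links of Lemma~\ref{lem:countable} as $(f_k,g_k)$, $k=1,2,\dots$; the list may be finite or empty. Define
\[
F(x)=\sum_{i=1}^n\one[x_i\notin K_i]+\sum_k2^{-k}\bigl(g_k(x)-f_k(x)\bigr).
\]
Every term is modular, nonnegative and zero on $Q$, and $F\le n+1$. The first sum is positive outside $S_1$, and the second is positive on $S_1\setminus Q$. Hence $F^{-1}(0)=Q$. By Lemma~\ref{lem:factor} and absolute convergence, the characters can be grouped by coordinate, which gives the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cont}]
Clearly (c) implies (b). A level set of a continuous real function is a closed $G_\delta$, so (b) implies (a) by Proposition~\ref{prop:nec}. Assume (a).

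Suppose first that the chains are compact. Then $S\setminus Q$ is a countable union of compact sets. It is covered by the open sets $\{F_s>0\}$ of Lemma~\ref{lem:local}, and hence by countably many of them, say those for $s^1,s^2,\dots$. The function $\sum_k2^{-k}F_{s^k}$ is nonnegative on $S$ and has zero set $Q$. Grouping its terms by coordinate gives uniformly convergent series of continuous functions. This proves (c).

Now suppose that $S$ is closed in $\R^n$. Let $\overline S$ and $\overline Q$ be the closures of $S$ and $Q$ in $[-\infty,\infty]^n$. They are compact metrizable sublattices, with $\overline S\cap\R^n=S$ and $\overline Q\cap\R^n=Q$. We claim that $\overline Q$ is decomposition closed in $\overline S$.

Let $x,y\in\overline S$ be such that $a=x\wedge y$ and $b=x\vee y$ lie in $\overline Q$. Choose $a^k\to a$ and $b^k\to b$ with $a^k,b^k\in Q$. Replacing these by their meet and join, we may assume $a^k\le b^k$. The map
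\[
\rho_k(z)=(z\vee a^k)\wedge b^k
\]
is a lattice homomorphism with values in $\R^n$. It preserves $\overline S$ and $\overline Q$, so it sends $\overline S$ into $S$ and $\overline Q$ into $Q$. The elements $\rho_k(x),\rho_k(y)\in S$ have meet $\rho_k(a)\in Q$ and join $\rho_k(b)\in Q$, so they lie in $Q$. They converge to $x$ and $y$, which proves the claim.

The compact case now gives a nonnegative function of the form (c) on $\overline S$ with zero set $\overline Q$. Its restriction to $S$ has zero set $Q$.
\end{proof}

\begin{remark}
The hypothesis that $S$ is closed cannot be omitted. In the lattice $S=[0,1]^2\setminus\{(0,1)\}$, the closed sublattice $Q=\{(0,0),(1,1)\}$ is decomposition closed. If $F\ge0$ is modular and vanishes on $Q$, then $F(1,0)+F(0,y)=F(1,y)$ for $y<1$. If $F$ is also continuous, letting $y\to1$ gives $F(1,0)=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
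Let $S$ be distributive and $Q$ a decomposition-closed sublattice. For each $s\in S\setminus Q$, Lemma~\ref{lem:link} provides a link $(f_s,g_s)$ separating $s$. Well-order $S\setminus Q$ and give $G=\mathbb Z^{S\setminus Q}$ the lexicographic order. Then
\[
F(x)=\bigl(g_s(x)-f_s(x)\bigr)_{s\in S\setminus Q}
\]
is a nonnegative $G$-valued modular function with zero set $Q$.

If $S$ is not distributive, it has a sublattice isomorphic to $M_3$ or $N_5$ \cite{DaveyPriestley}. In either case there are $x\ne y$ and $z$ with $x\wedge z=y\wedge z$ and $x\vee z=y\vee z$. By \eqref{eq:mod}, every modular function has $F(x)=F(y)$. So the decomposition-closed sublattice $\{x\}$ is not a minimizer set. For $S=N_5$ this is the example in \cite[Appendix~B]{AY}.
\end{proof}

\section{Closing Remarks}

Decomposition-closedness describes the minimizer sets of real modular functions on countable distributive lattices and on sublattices of $\R^n$. For closed sets in $\R^n$, requiring continuity and separability excludes no further sets. In general distributive lattices the condition remains exact for group-valued functions. We have not characterized the minimizer sets of real-valued functions in that generality, and Theorem~\ref{thm:counter} shows that an additional condition is needed there.

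The closest earlier result is that of Alkan and Yildiz \cite{AY}, and our Lemma~\ref{lem:split} and the finite case of Lemma~\ref{lem:link} are adapted from their proof. The finite case also has an older polyhedral background. Modular functions on a finite distributive lattice are the affine functions on the vertices of an order polytope. Their minimizer sets therefore correspond to its faces, which are described in Stanley \cite{Stanley}. The inequalities $g-f\ge0$ used here are the analogues of the defining inequalities of that polytope. Wagner \cite{Wagner} describes the orbits of the associated toric variety. Lakshmibai and Mukherjee \cite[Definition~3.9]{LM} attach to each face an \emph{embedded sublattice}, which is the same notion as a decomposition-closed one. All of these works concern finite lattices.

For infinite lattices, Topkis \cite{Topkis1976} showed that a sublattice of a finite product is determined by conditions on pairs of coordinates. Lemma~\ref{lem:local} is in the same spirit. The additional requirement here is that each two-coordinate condition be the equality case of a separable inequality valid on all of $S$. The averaging in that lemma is modeled on the usual construction of the Cantor function.

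Finally, Theorem~\ref{thm:cont} has a consequence for lotteries. Let $Q\subseteq S$ be closed sublattices of $\R^n$, with $Q$ decomposition closed. If a Borel probability measure on $S$ has the same one-dimensional marginals as one on $Q$, then it is itself concentrated on $Q$, because the function in (c) has the same integral under both. Decomposition-closedness is the instance of this statement that compares the even lottery on $x,y$ with the even lottery on $x\wedge y,x\vee y$.

\appendix

\section{Proof of Lemma~\ref{lem:factor} (Classical Fact)}\label{app:classical}

\begin{proof}
Suppose that a character $f$ is not a function of any single coordinate. For each $i$ choose $x^i,y^i\in S$ with the same $i$th coordinate and with $f(x^i)=1$, $f(y^i)=0$. Let $x=\bigwedge_ix^i$ and $y=\bigvee_iy^i$. Then $x_i\le x^i_i=y^i_i\le y_i$ for all $i$, so $x\le y$. But $f(x)=1$ and $f(y)=0$, a contradiction. Hence $f=u\circ\pi_i$ for some $i$, and $u$ is a character because $\pi_i:S\to\pi_i(S)$ is a surjective homomorphism. If the $i$th factor is a chain, $u$ extends to the indicator of the up-set generated by $u^{-1}(1)$.
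\end{proof}

\section{The Cantor Cube Counterexample}\label{app:cantor}

Let $P$ be the countable set of numbers $k/5^m$ in $[0,1]$. A \emph{cell of level $m\ge0$} is a set $I=P\cap[r,r+5^{-m}]$, where $r\in[0,1)$ is a multiple of $5^{-m}$. We write $I^\circ$ for $I$ without its two endpoints. The \emph{division points} of $I$ are $p_k=r+k\,5^{-m-1}$, $k=0,\dots,5$. In every cell we draw the three arcs
\[
p_0\to p_3,\qquad p_2\to p_3,\qquad p_2\to p_5.
\]
Let $S$ consist of the sets $s\subseteq P$ such that $p'\in s$ implies $p\in s$ for every arc $p\to p'$. Let $Q$ be the chain of initial segments of $P$ in the usual order, including $\emptyset$ and $P$. Every arc points to the right, so $Q\subseteq S$. Both are closed sublattices of $\{0,1\}^P$, and $S$ is closed under arbitrary unions.

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
\emph{Step 1: $Q$ is decomposition closed.}
Let $x,y\in S$ have $a=x\cap y$ and $b=x\cup y$ in $Q$. The set $b\setminus a$ is the disjoint union of $x\setminus a$ and $y\setminus a$, and no arc joins these two parts. Ignoring directions, the endpoints of any cell are joined inside that cell by the path $p_0,p_3,p_2,p_5$. Any two points of $P$ are multiples of a common $5^{-m}$, so they are joined by a path that stays between them. Thus the order-convex set $b\setminus a$ is connected or empty. One of the two parts is therefore empty, and $\{x,y\}=\{a,b\}$.

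\medskip
\emph{Step 2: uncountably many elements outside $Q$.}
For a binary sequence $\alpha=(\alpha_0,\alpha_1,\dots)$ we define the indicator of a set $s_\alpha$ level by level. Give the point $0$ the value $0$ and the point $1$ the value $1$. Call a cell \emph{reversed} if its left endpoint has value $0$ and its right endpoint has value $1$. In a reversed cell of level $m$, give $p_0,\dots,p_5$ the values
\[
0,\ \alpha_m,\ 1,\ 0,\ \alpha_m,\ 1.
\]
In any other cell, give $p_1,\dots,p_4$ the value of $p_0$. Both rules respect the three arcs of the cell, so $s_\alpha\in S$. Since $s_\alpha$ contains $1$ but not $0$, it is not in $Q$.

A cell $I$ that is not reversed has no reversed subcell, and $s_\alpha\cap I^\circ$ is $\emptyset$ or $I^\circ$. Among the five children of a reversed cell of level $m$, the reversed ones are the first and fourth if $\alpha_m=1$, and the second and fifth if $\alpha_m=0$. Let $E_m(\alpha)$ be the union of the sets $I^\circ$ over the reversed cells of level $m$. These sets decrease with $m$, and
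\begin{equation}\label{eq:disjoint}
E_{m+1}(\alpha)\cap E_{m+1}(\beta)=\emptyset\qquad\text{if }\alpha_m\ne\beta_m.
\end{equation}

We also have $s_\alpha\cap E_m(\alpha)\in S$. To see this, let $p\to p'$ be an arc with $p'\in s_\alpha\cap I^\circ$, where $I$ is a reversed cell of level $m$. Since $p'$ is not a multiple of $5^{-m}$, the arc was drawn in a cell of level at least $m$, and that cell is contained in $I$. So $p\in s_\alpha\cap I$ and $p<p'$. The left endpoint of $I$ is not in $s_\alpha$, so $p\in I^\circ$.

\medskip
\emph{Step 3: localizing the values of $F$.}
Suppose that $F:S\to\R$ is modular with minimizer set $Q$, normalized to be $0$ on $Q$. By \eqref{eq:split},
\[
F(s[a,b])=F(s[a,q])+F(s[q,b])
\]
for $s\in S$ and $a\le q\le b$ in $Q$. Apply this repeatedly along the finite chain from $\emptyset$ to $P$ formed by the segments $\{p:p<r\}$ and $\{p:p\le r\}$, where $r$ runs over the multiples of $5^{-m}$ in $[0,1]$. A step that adds a single point contributes $0$. Writing $L_I=\{p\in P:p\le\min I\}$, we obtain
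\[
F(s)=\sum_{I\text{ of level }m}F\bigl(L_I\cup(s\cap I^\circ)\bigr).
\]
A term vanishes if $s\cap I^\circ$ is $\emptyset$ or $I^\circ$. So for both $s_\alpha$ and $s_\alpha\cap E_m(\alpha)$, only the cells reversed for $\alpha$ contribute, and they contribute equally. Therefore
\begin{equation}\label{eq:localize}
F\bigl(s_\alpha\cap E_m(\alpha)\bigr)=F(s_\alpha)>0\qquad\text{for all }\alpha\text{ and }m.
\end{equation}

\medskip
\emph{Step 4: the contradiction.}
There are uncountably many sequences $\alpha$, so for some $\varepsilon>0$ infinitely many of them satisfy $F(s_\alpha)\ge\varepsilon$. Let $\beta$ be an accumulation point of these in the product topology. Choose among them sequences $\alpha^1,\alpha^2,\dots$ that first differ from $\beta$ at positions $m_1<m_2<\cdots$. For $k<l$, the sequences $\alpha^k$ and $\alpha^l$ differ at position $m_k$. By \eqref{eq:disjoint}, the elements
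\[
t_k=s_{\alpha^k}\cap E_{m_k+1}(\alpha^k)\in S
\]
are pairwise disjoint, and by \eqref{eq:localize} each has $F(t_k)\ge\varepsilon$. Since $F(\emptyset)=0$, the function $F$ is additive on disjoint elements. As $F\ge0$, for every $N$ we get
\[
F\Bigl(\bigcup_kt_k\Bigr)=\sum_{k\le N}F(t_k)+F\Bigl(\bigcup_{k>N}t_k\Bigr)\ge N\varepsilon.
\]
This is impossible for a real-valued function.
\end{proof}

\section{A Worked Example}\label{app:example}

Let $h$ be an increasing homeomorphism of $[0,1]$, and let
\[
S=\{(x,y)\in[0,1]^2:y\le h(x)\},\qquad Q=\{(x,h(x)):x\in[0,1]\}.
\]
Both are closed sublattices. Suppose two elements of $S$ have meet $(a,h(a))$. One of them has first coordinate $a$, so it equals $(a,h(a))$, and the other equals the join. Hence $Q$ is decomposition closed. It has no $Q$-prime interval with distinct endpoints, so this is Case~2 of Lemma~\ref{lem:local}.

For $t\in[0,1)$, the characters $f_t=\one[y>h(t)]$ and $g_t=\one[x>t]$ form a link, which separates $(x,y)$ exactly when $h^{-1}(y)\le t<x$. Averaging $g_t-f_t$ against a continuous, strictly increasing distribution function $\varphi$ gives
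\begin{equation}\label{eq:example}
F(x,y)=\varphi(x)-\varphi(h^{-1}(y)).
\end{equation}
This function is continuous and separable, and its minimizer set is $Q$. Note that $Q$ is a maximal chain of $S$ and $F$ is not identically zero. Thus the vanishing lemma \cite[Lemma~3]{AY} fails for this infinite lattice.

Conversely, let $F\ge0$ be any modular function with zero set $Q$, and put $\varphi(x)=F(x,0)$. For $t\le x$, the points $(x,0)$ and $(t,h(t))$ have meet $(t,0)$ and join $(x,h(t))$, so
\[
F(x,h(t))=\varphi(x)-\varphi(t).
\]
Hence $F$ has the form \eqref{eq:example} with $\varphi$ strictly increasing. This has two consequences.

First, take $h$ to be singular, so that it maps some Lebesgue null set $Z$ onto a set of full measure. If $F$ were Lipschitz, then $\varphi(x)=F(x,0)$ and $\varphi(h^{-1}(y))=\varphi(1)-F(1,y)$ would both be Lipschitz. The sets
\[
\varphi(Z)\qquad\text{and}\qquad\varphi([0,1]\setminus Z)=(\varphi\circ h^{-1})\bigl([0,1]\setminus h(Z)\bigr)
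\]
would then be null, although their union is a nondegenerate interval. So the function in Theorem~\ref{thm:cont} cannot always be chosen Lipschitz.

Second, replace $[0,1]$ by the chain $\omega_1$ of countable ordinals, and $h$ by the identity. The same arguments show that the diagonal is decomposition closed in $\{(x,y)\in\omega_1\times\omega_1:y\le x\}$, and that a real modular function with this minimizer set would yield a strictly increasing map $\omega_1\to\R$. No such map exists. So Theorem~\ref{thm:real} does not extend to sublattices of a product of two arbitrary chains.

\begin{thebibliography}{9}

\bibitem{AY} A. Alkan and K. Yildiz, \emph{Decomposition-closed sublattices as minimizer sets of modular functions over distributive lattices}, arXiv preprint, August 2026.

\bibitem{Topkis1998} D. M. Topkis, \emph{Supermodularity and Complementarity}, Princeton University Press, Princeton, NJ, 1998.

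\bibitem{BakerStralka} K. A. Baker and A. R. Stralka, \emph{Compact, distributive lattices of finite breadth}, Pacific Journal of Mathematics \textbf{34} (1970), no.~2, 311--320.

\bibitem{DaveyPriestley} B. A. Davey and H. A. Priestley, \emph{Introduction to Lattices and Order}, 2nd ed., Cambridge University Press, Cambridge, 2002.

\bibitem{Jonsson} B. J\'onsson, \emph{Algebras whose congruence lattices are distributive}, Mathematica Scandinavica \textbf{21} (1967), 110--121.

\bibitem{Stanley} R. P. Stanley, \emph{Two poset polytopes}, Discrete \& Computational Geometry \textbf{1} (1986), 9--23.

\bibitem{Wagner} D. G. Wagner, \emph{Singularities of toric varieties associated with finite distributive lattices}, Journal of Algebraic Combinatorics \textbf{5} (1996), no.~2, 149--165.

\bibitem{LM} V. Lakshmibai and H. Mukherjee, \emph{Singular loci of Hibi toric varieties}, arXiv:0706.2686.

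\bibitem{Topkis1976} D. M. Topkis, \emph{The structure of sublattices of the product of $n$ lattices}, Pacific Journal of Mathematics \textbf{65} (1976), no.~2, 525--532.

\end{thebibliography}
\end{document}
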